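# Exactly Which Limitations Preserve Multiagent Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning agents seldom have every policy at their disposal, and a stochastic game among such limited agents may have no equilibrium. Bowling and Veloso proved existence for convex restrictions imposed separately at each state. They also admitted general convex restrictions on players who cannot affect the transitions, and asked whether other such classes exist. This article determines all the restrictions that guarantee existence, given the influence a player has on the transitions. The answer is a property we call *chain convexity*, whose definition involves no rewards, opponents or discount factor. There are three main results. (i) Chain convex restrictions preserve equilibria in every discounted game and every ergodic average reward game. Every other restriction destroys even approximate equilibria in some zero-sum game. (ii) Among polytopes, the two kinds of restriction found by Bowling and Veloso are essentially the only ones that work. (iii) Among curved sets there are many more, and for Euclidean balls about the uniform policy we find the critical radius, including its leading constant.

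## 1. Introduction

Equilibria serve multiagent learning both as targets and as resting points. Their existence is classical when each agent may use any stochastic policy (Fink, 1964). Practical agents are not so free. They confuse states, share parameters across states, or must stay near a policy that is known to work.

Bowling and Veloso (2004) modeled these limitations as restricted policy spaces and showed that even convex restrictions can leave a game without an equilibrium. For general rewards they proved existence in four cases, their Theorems 1–4:

1. matrix games with convex restrictions;
2. discounted games with *statewise convex* restrictions, meaning products over states of convex sets;
3. games in which no player affects the transitions, with convex restrictions;
4. discounted games with a single controller, whose restriction is statewise convex while the others are convex.

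Later existence theorems allow cost constraints or concave utilities (Altman & Shwartz, 2000; Gemp et al., 2025; Barakat, Panageas, & Varvitsiotis, 2026). They do not address a fixed policy space that couples the states of a player who also steers the game.

Can such a coupling ever be harmless in all games? If so, which couplings are? We give a necessary and sufficient condition, Theorem 1. Its sufficiency half contains all four cases above, extends the second and fourth to average reward, and allows concave utilities. It also covers coupled restrictions on any number of players who all control the transitions. Its necessity half shows that no further restriction can be admitted.

Section 2 fixes the framework, and Section 3 models limitations and influence. Section 4 proves the characterization and applies it to polytopes and balls. Section 5 shows that the same condition governs gradient learning. Section 6 discusses earlier work and Section 7 concludes. Two longer proofs are in the appendices.

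## 2. Stochastic Games

A stochastic game consists of:

- $n$ players and a finite set $\mathcal S$ of $N$ states;
- a finite action set $\mathcal A_i$ for each player;
- transition probabilities $T(s,a,t)$ from state $s$ to state $t$ under joint action $a$;
- rewards $R_i(s,a)$.

A Markov decision process (MDP) is a game with one player. We write $P$ for its transitions.

### 2.1 Policies

A policy $x$ for player $i$ gives a probability vector $x_s$ on $\mathcal A_i$ for each state $s$. The set of these policies is $\Pi_i$. Joint policies are written $\sigma=\langle\sigma_i,\sigma_{-i}\rangle$, and $T^\sigma$ is the transition matrix under $\sigma$. A game is *ergodic* if every $T^\sigma$ is irreducible.

Norms of vectors are Euclidean, and a vector is *positive* if all its entries are. The letter $\pi$ is reserved for the number $3.14\ldots$. When discussing one player we drop the index $i$ and put $m=|\mathcal A|$.

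### 2.2 Reward Formulations

Fix an initial distribution $\mu$ and a number $\gamma\in(0,1]$. The case $\gamma<1$ is discounted reward. The case $\gamma=1$ is average reward, for which we assume ergodicity, as Bowling and Veloso do. In both cases exactly one probability vector $d^\sigma$ satisfies

$$d^\sigma=(1-\gamma)\mu+\gamma\, d^\sigma T^\sigma. \tag{1}$$

It is positive in ergodic games. It depends continuously on $(\sigma,T,\gamma,\mu)$, since a limit of solutions of (1) solves the limiting equation, whose solution is unique.

Player $i$'s *occupancy measure* is $\rho_i^\sigma(s,a_i)=d^\sigma(s)\sigma_{i,s}(a_i)$. The player's value, normalized by $1-\gamma$ in the discounted case, is

$$V_i(\sigma)=\sum_{s,a}\rho_i^\sigma(s,a_i)\,\sigma_{-i,s}(a_{-i})\,R_i(s,a). \tag{2}$$

Our existence theorem also allows *concave utilities*. These have the form $V_i(\sigma)=u_i(\rho_i^\sigma,\sigma_{-i})$, where $u_i$ is continuous and is concave in its first argument. Everywhere else, values are given by (2).

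## 3. Limitations

Whether a limitation is harmful depends on which policies remain and on how much the player's actions can move the state.

**Definition 1** (Bowling & Veloso, 2004) *A* restricted policy space *is a nonempty compact set $X_i\subseteq\Pi_i$. It is* statewise convex *if it is a Cartesian product over states of convex sets.*

**Definition 2** *An* influence model *for player $i$ is a family $K=(K_s)_{s\in\mathcal S}$ of closed convex cones of nonnegative vectors in $\mathbb R^{\mathcal A_i}$. Each cone must have the all-ones vector $\mathbf 1$ in its relative interior. A game* respects *$K$ if, for all $s$, $t$ and $a_{-i}$, the vector $T(s,\langle\cdot,a_{-i}\rangle,t)$ lies in $K_s$.*

Three cases are worth naming.

- **Full influence.** $K_s$ contains all nonnegative vectors. This assumes nothing about the game.
- **No influence.** $K_s$ contains only constant vectors, so the player's action at $s$ does not affect the transition.
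- **$\kappa$-bounded influence.** $K_s=\{p\ge0:\max p\le\kappa\min p\}$ with $\kappa>1$. The action changes each transition probability by a factor of at most $\kappa$.

Different states may have different cones. The interior condition ensures that $\mathbf 1+\varepsilon p\in K_s$ whenever $p\in K_s$ and $|\varepsilon|$ is small enough. If a game respects $K$, so does the MDP that player $i$ faces when $\sigma_{-i}$ is fixed.

## 4. Existence of Equilibria

We first define the equilibrium concept and the new condition, with some simple facts about it. We then prove the characterization and apply it to two families of restrictions.

### 4.1 Restricted Equilibria

**Definition 3** *A joint policy $\sigma\in\prod_iX_i$ is a* restricted $\varepsilon$-equilibrium *if $V_i(\langle x,\sigma_{-i}\rangle)\le V_i(\sigma)+\varepsilon$ for all $i$ and all $x\in X_i$. For $\varepsilon=0$ it is a* restricted equilibrium.

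As in Bowling and Veloso's formulation, values refer to the given initial condition.

### 4.2 Chain Convexity

Fix a player and an influence model $K$. For policies $x,y$ and a positive vector $w\in\mathbb R^{\mathcal S}$, the *$w$-blend* of $x$ and $y$ is the policy

$$z_s=\frac{w_sx_s+y_s}{w_s+1}.$$

A compact set is convex exactly when it is closed under blends with constant $w$. It is statewise convex exactly when it is closed under all blends. Our condition lies between the two. Define

$$J_s(x,y)=\left\{\frac{x_s\cdot p}{y_s\cdot p}\;:\;p\in K_s\text{ positive}\right\}.$$

This is an interval, being a continuous image of a convex set, and it contains $1$. With no influence, or if $x_s=y_s$, it is $\{1\}$. With full influence and $x_s\ne y_s$, it is the open interval between the smallest and largest ratios $x_s(a)/y_s(a)\in[0,\infty]$, ignoring $0/0$.

**Definition 4** *A positive vector $w$ is* linked *for $(x,y)$ if the graph on $\mathcal S$ that joins $s$ and $t$ whenever*

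$$w_sJ_s(x,y)\cap w_tJ_t(x,y)\neq\emptyset$$

*is connected. A restricted policy space $X$ is* chain convex *for $K$ if it contains the $w$-blend of $x$ and $y$ whenever $x,y\in X$ and $w$ is linked for $(x,y)$.*

Thus $w$ is linked when the scaled intervals form an overlapping chain. Positive multiples of a linked vector are linked. Nonempty intersections of chain convex spaces are chain convex.

**Fact 1** *Statewise convex spaces are chain convex, and chain convex spaces are convex.*

**Proof.** A statewise convex space contains all blends of its members. Constant vectors are linked because each $J_s$ contains $1$. □

Call a set of policies *inert* if $x_s\cdot p=y_s\cdot p$ for all its members $x,y$, all $s$, and all $p\in K_s$. The policies of an inert set all induce the same transitions. For a player with no influence, every set is inert.

**Fact 2** *An inert convex restricted policy space is chain convex.*

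**Proof.** Every $J_s$ is $\{1\}$, so only constant vectors are linked. □

**Fact 3** *Even under full influence, a chain convex space need not be statewise convex.*

**Proof.** Take two states and two actions. Let $o_s(x)=x_s(1)/x_s(2)$ be the odds of the first action. For $C>0$ put

$$X=\{x: o_1(x)+o_2(x)\le C\}.$$

This set is compact and is not a product. Let $x,y\in X$ and let $w$ be linked. The blend has odds

$$o_s(z)=\frac{b_s\,o_s(x)+o_s(y)}{b_s+1},\qquad b_s=w_s\frac{x_s(2)}{y_s(2)}.$$

If one of $x,y$ has odds at least as large as the other's at both states, then $z\in X$. Otherwise relabel the states so that $o_1(x)>o_1(y)$ and $o_2(x)<o_2(y)$. Then $b_1$ is the left end of $w_1J_1$ and $b_2$ is the right end of $w_2J_2$. These intervals meet, so $b_1\le b_2$. Replacing $b_1$ by $b_2$ cannot decrease $o_1(z)$. Hence $o_1(z)+o_2(z)\le(b_2C+C)/(b_2+1)=C$. □

**Fact 4** *Let $m\ge2$. Add a new state at which the player is unrestricted and has full influence. The enlarged space is chain convex only if $X$ is statewise convex.*

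**Proof.** Extend $x,y\in X$ by two different deterministic actions at the new state. Its interval is $(0,\infty)$, so every $w$ is linked. □

The state set therefore matters. It is fixed throughout, and our counterexamples add no states.

### 4.3 A Necessary and Sufficient Condition

In an MDP, the *occupancy set* of $X$ is the compact set $\mathcal O(X)=\{\rho^x:x\in X\}$. Our first lemma is standard (see Altman, 1999).

**Lemma 1** *In an ergodic MDP the map $x\mapsto\rho^x$ is injective. For $\lambda\in(0,1)$ we have $\lambda\rho^x+(1-\lambda)\rho^y=\rho^z$, where $z$ is the blend of $x$ and $y$ with weights*

$$w_s=\frac{\lambda\,d^x(s)}{(1-\lambda)\,d^y(s)}.$$

**Proof.** Since $d^x$ is positive, normalizing $\rho^x(s,\cdot)$ recovers $x_s$. Put $d=\lambda d^x+(1-\lambda)d^y$. Then $d(s)z_s=\lambda\rho^x(s,\cdot)+(1-\lambda)\rho^y(s,\cdot)$. Averaging equation (1) for $x$ and for $y$ shows that $d$ solves it for $z$. □

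The central step is to determine which ratios $d^x/d^y$ arise as the MDP varies.

**Lemma 2** *Let $x,y$ be policies.*

*(a) In an MDP that respects $K$ and has positive transition probabilities, the vector $(d^x(s)/d^y(s))_s$ is linked for $(x,y)$.*

*(b) If $w$ is linked for $(x,y)$, there is an ergodic MDP respecting $K$ in which, for $\gamma=1$, this vector is a positive multiple of $w$.*

**Proof.** (a) The vectors $d^x$ and $d^y$ are the stationary distributions under $x$ and $y$ for the transitions $\tilde P(s,a,t)=\gamma P(s,a,t)+(1-\gamma)\mu(t)$. These transitions are positive and respect $K$.

Let $w=d^x/d^y$ and suppose its graph is disconnected. The intervals $w_sJ_s$ of one component have an interval as their union, and different components give disjoint unions. Let $U$ be the component whose union is leftmost. Every point of $w_sJ_s$ with $s\in U$ is then strictly below every point of $w_tJ_t$ with $t\notin U$.

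Let $p_s(a)$ be the probability under $\tilde P$ that action $a$ at $s$ leads to the other side of the partition $\{U,\mathcal S\setminus U\}$. Then $p_s$ is positive and lies in $K_s$. By stationarity, the flows across the partition balance:

$$\Phi^x:=\sum_{s\in U}d^x(s)\,x_s\cdot p_s=\sum_{s\notin U}d^x(s)\,x_s\cdot p_s.$$

The same holds for $y$. For each $s$, the ratio of the $x$-term to the $y$-term lies in $w_sJ_s$. So $\Phi^x/\Phi^y$ is a weighted average of points from the intervals of $U$, and also of points from the remaining intervals. This is a contradiction.

(b) Take a spanning tree of the graph. For each tree edge $\{s,t\}$ choose positive $p_{st}\in K_s$ and $p_{ts}\in K_t$ with

$$w_s\frac{x_s\cdot p_{st}}{y_s\cdot p_{st}}=w_t\frac{x_t\cdot p_{ts}}{y_t\cdot p_{ts}}. \tag{3}$$

Put $P(s,\cdot,t)=\varepsilon p_{st}$ for tree neighbors $t$ of $s$, and $P(s,\cdot,s)=\mathbf 1-\varepsilon\sum_tp_{st}$. All other transitions have probability zero. For small $\varepsilon>0$ this is an ergodic MDP that respects $K$.

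Removing the edge $\{s,t\}$ splits the tree into two parts, and no other transitions join them. Flow balance gives

$$d^x(s)\,x_s\cdot p_{st}=d^x(t)\,x_t\cdot p_{ts},$$

and likewise for $y$. Divide the two equations and use (3). The quantity $d^x(s)/(w_sd^y(s))$ agrees at the two ends of every edge, so it is constant. □

**Lemma 3** *If $X$ is chain convex for $K$, then $\mathcal O(X)$ is convex in every ergodic MDP respecting $K$, for all $\gamma$ and $\mu$. Otherwise $\mathcal O(X)$ is nonconvex in some such MDP with $\gamma=1$.*

**Proof.** Let $X$ be chain convex. For positive transitions, convexity follows from Lemmas 1 and 2(a). For general ergodic $P$, fix $x,y\in X$ and $\lambda\in(0,1)$. Under the transitions $(1-\varepsilon)P+\varepsilon/N$, some $z^\varepsilon\in X$ has occupancy measure $\lambda\rho^x+(1-\lambda)\rho^y$. By continuity, any limit point of $z^\varepsilon$ as $\varepsilon\to0$ has this property under $P$.

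Now suppose $x,y\in X$ have a linked $w$-blend $z\notin X$. In the MDP of Lemma 2(b), choose $\lambda$ so that the weights in Lemma 1 equal $w$. Then $\rho^z$ lies between $\rho^x$ and $\rho^y$. By injectivity it is outside $\mathcal O(X)$. □

A biased form of matching pennies turns any such nonconvexity into a counterexample.

**Lemma 4** *Suppose $\mathcal O(X)$ is nonconvex in an ergodic MDP, for given $\gamma$ and $\mu$. One can add an unrestricted opponent with no influence and choose zero-sum rewards so that, for some $\varepsilon>0$, no restricted $\varepsilon$-equilibrium exists.*

**Proof.** By Lemma 1 there are $x,y\in X$, $\lambda\in(0,1)$ and $z\notin X$ with $\rho^z=\lambda\rho^x+(1-\lambda)\rho^y$. Give the opponent the same action set and put

$$R_1(s,a,b)=z_s(b)-\mathbb 1[a=b]=-R_2(s,a,b).$$

If the players use $x'$ and $q$, then

$$V_1(x',q)=\sum_sd^{x'}(s)\;q_s\cdot(z_s-x'_s).$$

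This is linear in $\rho^{x'}$ and vanishes at $x'=z$. So against any $q$, one of $x,y$ earns at least $0$.

On the other hand, for $x'\in X$,

$$\min_qV_1(x',q)=\sum_sd^{x'}(s)\min_b\,\bigl(z_s(b)-x'_s(b)\bigr)<0.$$

Indeed, no term is positive, and the term is negative wherever $x'_s\ne z_s$. By compactness this minimum is at most some $-\Delta<0$ throughout $X$.

At any $(x',q)$, therefore, player 1 can gain at least $-V_1(x',q)$ and player 2 at least $V_1(x',q)+\Delta$. One of them can gain at least $\Delta/2$. □

**Theorem 1**

*(a) Suppose a stochastic game respects an influence model $K^i$ for each player $i$, and each $X_i$ is chain convex for $K^i$. Then a restricted equilibrium exists. This holds for every initial distribution, for discounted and for ergodic average reward, and also for concave utilities.*

*(b) Suppose $X$ is not chain convex for $K$. Then there are $\varepsilon>0$, $\gamma_0<1$ and an ergodic two-player zero-sum game on the same states, with the following properties. Player 1 is restricted to $X$ and the game respects $K$. Player 2 is unrestricted and has no influence. No restricted $\varepsilon$-equilibrium exists for any $\gamma\in[\gamma_0,1]$ and any initial distribution.*

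**Proof.** (a) For $\eta\in[0,1]$ let $\rho_i^{\sigma,\eta}$ be the occupancy measure under the transitions $(1-\eta)T+\eta/N$. Define

$$V_i^\eta(\sigma)=u_i(\rho_i^{\sigma,\eta},\sigma_{-i})-\eta\|\rho_i^{\sigma,\eta}\|^2.$$

This is jointly continuous in $(\eta,\sigma)$, including at $\eta=0$.

Fix $\eta>0$. Against any $\sigma_{-i}$, player $i$ faces an ergodic MDP that respects $K^i$. Its occupancy set is compact, and is convex by Lemma 3. The objective is strictly concave in the occupancy measure. By the injectivity in Lemma 1, there is exactly one best response $B_i(\sigma_{-i})\in X_i$.

The map $B_i$ has a closed graph and takes values in a compact set, so it is continuous. The set $\prod_iX_i$ is compact, and is convex by Fact 1. Brouwer's theorem gives a fixed point $\sigma^\eta$ of $(B_1,\dots,B_n)$. Take a limit point of $\sigma^\eta$ as $\eta\to0$. The best-response inequalities pass to the limit, which is a restricted equilibrium.

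(b) Lemmas 3 and 4 give such a game with no restricted $2\varepsilon$-equilibrium at $\gamma=1$, for some $\varepsilon>0$. At $\gamma=1$ the values do not depend on $\mu$. By uniform continuity there is $\gamma_0<1$ such that, for all $\gamma\ge\gamma_0$, $\mu$ and $\sigma$, the values are within $\varepsilon/2$ of those at $\gamma=1$. An $\varepsilon$-equilibrium for such a $\gamma$ would be a $2\varepsilon$-equilibrium at $\gamma=1$. □

*Example: The Earlier Classes.* By Facts 1 and 2, part (a) applies whenever each player either has a statewise convex space, or has a convex space and no influence. This includes all four cases listed in the introduction. Fact 3 gives a space covered by none of them.

### 4.4 Subclasses of Restricted Policies

#### 4.4.1 Linear Restrictions

For polytopes the condition has a simple form. Here the converse holds at each discount factor separately.

**Theorem 2** *A polytope $X$ of policies is chain convex for $K$ if and only if it is statewise convex or inert. If it is neither, then for every $\gamma\in(0,1]$ and every $\mu$, some zero-sum game of the kind in Lemma 4 respects $K$ and has no restricted $\varepsilon$-equilibrium for small $\varepsilon$.*

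**Proof.** Facts 1 and 2 give the "if" direction. Fix $\gamma$ and $\mu$. Assume that $X$ is not inert and that $\mathcal O(X)$ is convex in every ergodic MDP respecting $K$. By Lemmas 3 and 4, it suffices to show that $X$ is statewise convex. For a face $G$ of $X$, let $L(G)$ be the span of $G-G$.

*Claim. Suppose $g\cdot x\le b$ on $X$, with equality on a face $G$ that is not inert. Then $g_s\cdot v_s=0$ for every $v\in L(G)$ and every state $s$.*

Choose a state $s^*$ and $p\in K_{s^*}$ such that $v\mapsto v_{s^*}\cdot p$ is not zero on $L(G)$. By density and scaling we may assume that $v_{s^*}\cdot p\neq0$ and $v=x-y$ with $x,y\in G$. For a small vector $\xi\in\mathbb R^{\mathcal S}$ with sum zero, set

$$P(s,a,t)=\frac1N+\mathbb 1[s=s^*]\,p(a)\,\xi_t.$$

These transitions are positive and respect $K$. Let $\nu=(1-\gamma)\mu+(\gamma/N)\mathbf 1$. Equation (1) reads

$$d^x=\nu+\gamma\,d^x(s^*)(x_{s^*}\cdot p)\,\xi,$$

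and likewise for $y$. Hence

$$\alpha_s:=\frac{d^x(s)}{d^x(s)+d^y(s)}=\frac12+C\frac{\xi_s}{\nu_s}+O(\|\xi\|^2),\qquad C=\frac{\gamma\,\nu_{s^*}(v_{s^*}\cdot p)}4\ne0.$$

By Lemma 1 and convexity of $\mathcal O(X)$, the policy $z_s=y_s+\alpha_sv_s$ is in $X$. Since $g\cdot v=0$,

$$0\ge g\cdot z-b=C\sum_s\xi_s\frac{g_s\cdot v_s}{\nu_s}+O(\|\xi\|^2).$$

This holds for all small $\xi$ with sum zero, so $(g_s\cdot v_s)/\nu_s$ is independent of $s$. The numerators sum to zero, so they all vanish. This proves the claim.

Let $L=L(X)$, and let $g^{(s)}$ be $g$ with its entries outside state $s$ set to zero. Apply the claim with $G=X$ and $g\in L^\perp$. It shows that $L^\perp$ is invariant under each orthogonal projection $g\mapsto g^{(s)}$. Hence $L$ is invariant too, and the affine hull of $X$ is defined by equations involving one state each.

Now let $G$ be a facet with outer normal $0\ne g\in L$, so that $L(G)=L\cap g^\perp$. There are two cases.

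- If $G$ is not inert, each $g^{(s)}$ lies in $L$ and is orthogonal to $L(G)$ by the claim. It is therefore a multiple of $g$, so $g$ involves only one state.
- If $G$ is inert, choose $s$ and $p\in K_s$ with $v\mapsto v_s\cdot p$ nonzero on $L$. This functional vanishes on $L(G)$, so on $L$ it is a nonzero multiple of $v\mapsto g\cdot v$. Within the affine hull, the facet inequality can be written using state $s$ alone.

Thus $X$ is defined by linear constraints on single states, and is statewise convex. □

*Example: State Aliasing.* Let $m\ge2$, and suppose the player's only limitation is that $x_s=x_t$ for two distinct states. This polytope is not a product. It therefore destroys equilibria in some game as soon as the player has any influence at any state. The influence may be arbitrarily weak, and need not occur at $s$ or $t$.

#### 4.4.2 Curved Restrictions

A curved boundary can accommodate blends that a flat one cannot. The curvature required depends on the player's influence. Define the *sensitivity* of a policy $z$ at state $s$ by

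$$h_s(z)=\sup\left(\frac{v\cdot p}{z_s\cdot p}-\frac{v\cdot q}{z_s\cdot q}\right).$$

The supremum runs over positive $p,q\in K_s$ and over $v\in\mathbb R^{\mathcal A}$ with sum zero and $\|v\|\le1$.

With no influence, $h_s=0$. If $z_s$ is positive, each fraction is a weighted average of the numbers $v(a)/z_s(a)$. So for any influence model,

$$h_s(z)\le\frac{\sqrt2}{\min_az_s(a)}. \tag{4}$$

For any vector $c$, let $X(c,r)=\{x\in\Pi:\|x-c\|\le r\}$. The norm runs over all state-action pairs, so all states share one budget.

**Theorem 3** *Let $X(c,r)$ be nonempty and $r'>r$. Suppose $h_s(z)\le H_s$ for every state $s$ and every policy $z$ with $\|z-c\|<r'$. Put*

$$\Lambda=\frac1\pi\Bigl(\sum_sH_s^2\Bigr)^{1/2}+\max_sH_s.$$

*If $2r\Lambda<1$, then $X(c,r)$ is chain convex.*

The proof, in Appendix A, applies Wirtinger's inequality along the chain of intervals.

*Example: Weak Influence.* Suppose a player has $\kappa$-bounded influence at every state. Scale a positive $p\in K_s$ so that its entries lie in $[1,\kappa]$. Then $z_s\cdot p\ge1$ and $|v\cdot p|\le(\kappa-1)\sqrt m/2$, so $h_s\le(\kappa-1)\sqrt m$. Every nonempty $X(c,r)$ with

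$$2r(\kappa-1)\sqrt m\,\bigl(\sqrt N/\pi+1\bigr)<1$$

is therefore chain convex. The permitted radius grows without bound as $\kappa\to1$.

The constant $1/\pi$ in Theorem 3 cannot be improved, as the next result shows.

**Theorem 4** *Suppose the player has $m\ge2$ actions, full influence at $k\ge1$ states, and no influence at the others.*

*(a) If $c$ is a policy with all entries at least $c_{\min}>0$, then $X(c,r)$ is chain convex whenever*

$$0\le r\le\frac{\pi\,c_{\min}}{\sqrt{8k}+13}.$$

*(b) If $c$ is the uniform policy and $k\ge13$, then $X(c,r)$ is not chain convex whenever*

$$\frac{\pi}{m(\sqrt{8k}-7)}\le r\le\frac1m.$$

The proof is in Appendix B. Around the uniform policy, the critical radius is thus

$$\bigl(1+O(k^{-1/2})\bigr)\,\frac{\pi}{m\sqrt{8k}}.$$

It does not depend on the number of states without influence.

*Example: Fine-Tuning.* Several agents start from fully mixed reference policies, and each may adjust its policy within one overall Euclidean budget. If the budgets satisfy Theorem 4(a) with $k=N$, a restricted equilibrium exists whatever the transitions, rewards and discount factor. Any compatible statewise convex constraints may be added.

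### 4.5 Summary

Chain convexity is exactly the property that guarantees equilibria across the games respecting an influence model. For linear restrictions it allows only statewise convexity or the absence of effective control. For curved restrictions it allows coupling between states, even when every player has full control.

## 5. Learning with Limitations

Existence is more useful if learners cannot come to rest elsewhere. In an ergodic game, (1) and Cramer's rule show that values are smooth functions of the policies. For convex $X_i$, call $\sigma\in\prod_iX_i$ a *rest point* if

$$\nabla_{\sigma_i}V_i(\sigma)\cdot(x-\sigma_i)\le0\qquad\text{for all }i\text{ and }x\in X_i.$$

These are the fixed points of projected gradient ascent.

**Theorem 5**

*(a) In an ergodic game satisfying the hypotheses of Theorem 1(a), with values given by (2), the rest points are exactly the restricted equilibria.*

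*(b) If $X$ is convex but not chain convex for $K$, then some ergodic MDP respecting $K$ has a rest point that is not optimal in $X$. This holds for $\gamma=1$ and for every $\gamma$ sufficiently close to $1$.*

**Proof.** (a) Every equilibrium satisfies the first-order conditions. Conversely, let $\sigma$ be a rest point. Fix $\sigma_{-i}$, write $y=\sigma_i$, and take $x\in X_i$. Lemmas 1 and 3 give a smooth path $z(\lambda)$ in $X_i$ with $z(0)=y$ and value $\lambda V_i(x)+(1-\lambda)V_i(y)$. We have $\nabla V_i(y)\cdot(z(\lambda)-y)\le0$. Dividing by $\lambda$ and letting $\lambda\to0$ gives $V_i(x)\le V_i(y)$.

(b) By Lemma 3, in some ergodic MDP with $\gamma=1$ there are $x,y\in X$ with $q=\lambda\rho^x+(1-\lambda)\rho^y\notin\mathcal O(X)$. By compactness and continuity this persists for $\gamma$ near $1$.

Let $z\in X$ minimize $\|\rho^z-q\|$, and take the reward $R=q-\rho^z\ne0$. At $z$, the value $R\cdot\rho^{x'}$ has the same gradient in $x'$ as $-\frac12\|\rho^{x'}-q\|^2$. So $z$ is a rest point. However,

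$$\lambda V(x)+(1-\lambda)V(y)-V(z)=\|R\|^2>0,$$

so $z$ is not optimal. □

This theorem identifies the rest points. It makes no claim that gradient ascent converges.

## 6. Related Work

### 6.1 Game Theory

The closest work is that of Bowling and Veloso (2004), from whom we take the model and the question. Their general criterion is convexity of best-response sets in a given game. Their convex counterexample, which they credit to Martin Zinkevich, is one game with aliased states. Theorem 2 supplies a counterexample for every polytope that is neither statewise convex nor inert.

Replacing a mixture of policies by a single stochastic policy goes back to Kuhn (1953). Without perfect recall this can fail, and equilibria in behavior strategies may not exist (Wichardt, 2008). Lemma 3 identifies the policy spaces within which the replacement is always possible. Altman and Shwartz (2000) use occupancy measures to prove existence under constraints on expected costs. Those constraints are linear in the player's occupancy measure, so convexity is automatic there.

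### 6.2 Artificial Agents

Gemp et al. (2025) prove existence for utilities concave in the occupancy measure. Barakat et al. (2026) give another proof and identify equilibria with gradient rest points. Both existence results concern unrestricted policies, and Theorem 1(a) extends existence to every chain convex space. The quadratic regularization in our proof appears in the zero-sum work of Kalogiannis et al. (2025).

For a single agent, Bhandari and Russo (2024) exclude suboptimal rest points using closure under policy improvement. Zhang et al. (2020) do so through convexity of the occupancy set, and the proof of Theorem 5(a) follows their idea. Our contribution is to determine which policy spaces have this convexity in all MDPs.

In robust MDPs, the analogue of a product over states is called rectangularity. Grand-Clément, Si, and Wang (2024) show that, in general, only rectangular uncertainty sets are compatible with dynamic programming. Fact 3 and Theorem 4 show that existence of restricted equilibria does not require a product structure.

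### 6.3 Convexity and Perturbation

Polyak (2001) proved that a smooth regular map sends sufficiently small balls to convex sets. That principle motivated Section 4.4.2. Its radius depends on the map, whereas Theorem 4 gives a radius valid for all games together, with a matching converse. O'Cinneide (1993) bounds ratios of stationary probabilities in terms of ratios of transition probabilities. Lemma 2 is in the same spirit and uses the standard balance of flows across a cut, but it describes the attainable ratio vectors jointly.

## 7. Conclusion

We asked which limitations guarantee that equilibria exist. For a given state set and influence model, they are exactly the chain convex ones. Among convex limitations, the same condition decides whether gradient learners can be trapped at suboptimal policies.

The characterization concerns guarantees over a class of games. A particular game may have an equilibrium without chain convexity, as team games always do (Bowling & Veloso, 2004, Theorem 5). Two refinements remain open. At a single fixed $\gamma<1$, chain convexity is sufficient, but we have proved it necessary only for polytopes. It would also be useful to have an equally explicit condition when the graph of possible transitions is prescribed.

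## Appendix A. Proof of Theorem 3

We use the following form of Wirtinger's inequality, which follows from expansion in a cosine series. If $f$ is continuous and piecewise affine on $[0,1]$, with mean $\bar f$, then $\|f-\bar f\|_{L^2}\le\|f'\|_{L^2}/\pi$.

**Lemma 5** *Let $(I_s)$ be intervals with connected intersection graph. Suppose $I_s$ has length at most $H_sa_s$, where $a_s\ge0$, and let $\theta_s\in I_s$. Then, with $\Lambda$ as in Theorem 3, some real number $\bar\theta$ satisfies*

$$\Bigl(\sum_sa_s^2(\theta_s-\bar\theta)^2\Bigr)^{1/2}\le\Lambda\sum_sa_s^2.$$

**Proof.** The case $a=0$ is trivial, so by scaling assume $\sum_sa_s^2=1$. Number the closures $[l_j,u_j]$ of the intervals so that $l_1\le\dots\le l_N$. Put $b_0=l_1$ and $b_j=\max(u_1,\dots,u_j)$. Connectedness gives $l_j\le b_{j-1}$, and hence $0\le b_j-b_{j-1}\le H_ja_j$.

Cut $[0,1]$ into consecutive pieces of lengths $a_j^2$. Let $f$ rise affinely from $b_{j-1}$ to $b_j$ on piece $j$. A piece of length zero has $b_j=b_{j-1}$, so $f$ is continuous. Also $\|f'\|_{L^2}^2\le\sum_jH_j^2$.

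On piece $j$, both $f$ and $\theta_j$ lie in $[l_j,b_j]$. We have $b_j=u_i$ for some $i\le j$, so $b_j-l_j\le u_i-l_i\le\max_sH_s$. The step function with values $\theta_j$ is therefore within $\max_sH_s$ of $f$. Take $\bar\theta=\bar f$, and apply Wirtinger's inequality and the triangle inequality in $L^2$. □

**Proof of Theorem 3.** Decrease $r'>r$ so that $2r'\Lambda<1$. Take distinct $x,y\in X(c,r)$ and a linked $w$. For $\lambda\in[0,1]$ define

$$z_s(\lambda)=\frac{\lambda w_sx_s+(1-\lambda)y_s}{E_s(\lambda)},\qquad E_s(\lambda)=\lambda w_s+1-\lambda.$$

Let $M(w)=\max_\lambda\|z(\lambda)-c\|$. The $w$-blend is $z(1/2)$, so it suffices to prove $M(w)\le r$.

*Step 1: no linked $w$ has $r<M(w)<r'$.* Otherwise the maximum is attained at some $\lambda\in(0,1)$. At this point put $v=z'$ and $\theta_s=E_s'/E_s$. Since $v_s=w_s(x_s-y_s)/E_s^2$, each $v_s$ sums to zero and $v\ne0$. Both $E_s$ and $E_sz_s$ are affine in $\lambda$, so

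$$z_s''=-2\theta_sv_s.$$

For positive $p\in K_s$, differentiating $\log(E_s\,z_s\cdot p)$ gives

$$\theta_s+\frac{v_s\cdot p}{z_s\cdot p}=\phi\Bigl(w_s\frac{x_s\cdot p}{y_s\cdot p}\Bigr),\qquad\phi(t)=\frac{t-1}{\lambda t+1-\lambda}.$$

The intervals $I_s=\phi(w_sJ_s)$ have a connected intersection graph because $w$ is linked. By the left side of this identity, $I_s$ contains $\theta_s$ and has length at most $H_s\|v_s\|$. Let $\bar\theta$ be given by Lemma 5 with $a_s=\|v_s\|$.

At the maximum, $(z-c)\cdot v=0$. The Cauchy–Schwarz inequality now gives

$$\frac{d^2}{d\lambda^2}\,\frac12\|z-c\|^2=\|v\|^2-2\sum_s(\theta_s-\bar\theta)(z_s-c_s)\cdot v_s\ \ge\ (1-2r'\Lambda)\|v\|^2>0.$$

This is impossible at an interior maximum.

*Step 2: deformation to constant weights.* For $\beta\in[0,1]$, the vector $w^\beta=(w_s^\beta)_s$ is linked. Indeed, suppose $w_sj_s=w_tj_t$ with $j_s\in J_s$ and $j_t\in J_t$. Then $w_s^\beta j_s^\beta=w_t^\beta j_t^\beta$. The number $j_s^\beta$ lies between $1$ and $j_s$, and hence in $J_s$. The same applies to $j_t^\beta$.

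The function $\beta\mapsto M(w^\beta)$ is continuous. It is at most $r$ at $\beta=0$, where the path is a line segment. By Step 1 it avoids $(r,r')$. Hence $M(w)\le r$. □

## Appendix B. Proof of Theorem 4

**Proof.** (a) Take $r<r'<c_{\min}$. By (4) we may use $H_s=\sqrt2/(c_{\min}-r')$ at the $k$ states with influence, and $H_s=0$ elsewhere. Then $2r\Lambda<1$ holds for $r'$ close to $r$, provided

$$r\bigl(\sqrt{8k}/\pi+2\sqrt2\bigr)<c_{\min}-r.$$

This follows from the hypothesis, because $\pi(1+2\sqrt2)<13$. Theorem 3 applies.

(b) Number the states with influence $1,\dots,k$. Identify $u\in[-1,1]^k$ with the policy that, at each state $s\le k$, gives the first two actions probabilities $(1+u_s)/m$ and $(1-u_s)/m$. All its other entries are $1/m$. This policy lies in $X(c,r)$ exactly when $\|u\|\le R$, where $R=mr/\sqrt2<1$. We construct two such policies with a linked blend outside this ball.

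*Step 1: a chain with large spread.* Let $f(\tau)=-(\sqrt{8k}/\pi)\cos\pi\tau$ on $[0,1]$. It is increasing, has mean zero, and satisfies $\|f\|_{L^2}=2\sqrt k/\pi$ and $\int_0^1(f')^2=4k$. Choose $0=\tau_0<\dots<\tau_k=1$ so that $(f')^2$ has integral $4$ over each piece. Put

$$v_s=\sqrt{\tau_s-\tau_{s-1}},\qquad\theta_s=\tfrac12\bigl(f(\tau_{s-1})+f(\tau_s)\bigr).$$

Then $\|v\|=1$. By Cauchy–Schwarz, $f$ rises by at most $2v_s$ on piece $s$. Hence

$$|f(\tau)-\theta_s|\le v_s\le1\qquad\text{for }\tau\in[\tau_{s-1},\tau_s]. \tag{5}$$

Let $\bar\theta=\sum_sv_s^2\theta_s$ and $D=\bigl(\sum_sv_s^2(\theta_s-\bar\theta)^2\bigr)^{1/2}$. By (5),

$$D\ge\|f-\bar\theta\|_{L^2}-1\ge2\sqrt k/\pi-1.$$

Since $7\sqrt2>3\pi$, the hypothesis on $r$ gives

$$R\ge\frac{\pi}{4\sqrt k-7\sqrt2}>\frac{\pi}{4\sqrt k-3\pi}\ge\frac1{2D-1},\qquad\text{so}\qquad\frac D{1+R}>\frac1{2R}. \tag{6}$$

Define $e_s=v_s(\theta_s-\bar\theta)/D$. Then $\|e\|=1$, $e\cdot v=0$, and $\sum_se_sv_s\theta_s=D$.

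*Step 2: the policies and weights.* For small $\varepsilon>0$ let $\bar u=\sqrt{R^2-\varepsilon^2}\,e$. Let $x$ and $y$ be the policies $\bar u+\varepsilon v$ and $\bar u-\varepsilon v$. Both vectors have norm $R$, so $x,y\in X(c,r)$. Put $\eta=2\varepsilon/(1+R)$.

For $0<B<A$ we have $\log\frac{A+B}{A-B}\ge2B/A$. Apply this with $A=1\pm\bar u_s<1+R$ and $B=\varepsilon v_s$ to obtain

$$\log\frac{x_s(1)}{y_s(1)}>\eta v_s,\qquad\log\frac{x_s(2)}{y_s(2)}<-\eta v_s.$$

Thus $\log J_s\supseteq[-\eta v_s,\eta v_s]$ for $s\le k$.

Set $w_s=\exp(\eta\theta_s)$ for $s\le k$, and $w_s=w_1$ at the remaining states. By (5), for $s<k$ both $w_sJ_s$ and $w_{s+1}J_{s+1}$ contain $\exp(\eta f(\tau_s))$. The intervals of the remaining states contain $w_1$, as does $w_1J_1$. So $w$ is linked.

*Step 3: the blend leaves the ball.* The $w$-blend of $x$ and $y$ is the policy

$$u_s=\bar u_s+\varepsilon v_s\tanh(\eta\theta_s/2).$$

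Consequently

$$\|u\|\ge u\cdot e=R+\varepsilon^2\Bigl(\frac D{1+R}-\frac1{2R}\Bigr)+O(\varepsilon^4).$$

By (6) this exceeds $R$ for small $\varepsilon$. Hence $X(c,r)$ is not chain convex. □
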